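# A Finite-Database Study of Minimum Entropy Learning in Bayesian and Decomposable Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum entropy approach selects the structure of a probabilistic network by estimating the entropies of its tables. For tables over $k$ binary variables this takes about $2^k$ cases, roughly as many as estimating the tables themselves. An independence test takes polynomially fewer. In this paper, we ask whether a structure can always be learned more cheaply than its parameters when pseudo-independent models are allowed.

For Bayesian networks the answer is no. Suppose the data come from a network on $n$ variables, each with fewer than $k$ parents. We show that every algorithm needs $n2^k/(\varepsilon k^{O(1)})$ cases to find a structure with cross entropy at most $\varepsilon$, for large $k$ and a wide range of $n$ and $\varepsilon$. Up to factors polynomial in $k$ and $\log n$, this is the cost of learning the whole distribution, and entropy minimization attains it when $n/\varepsilon\le 2^k$.

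For decomposable Markov networks the answer is yes. We give an algorithm that learns a structure with cliques of size $k$ from $2^{6k/7}\,\mathrm{poly}(n/\varepsilon)$ cases, without assuming faithfulness, positivity or bounded degree. The exponent $6/7$ cannot be lowered.

**Keywords:** structure learning, sample complexity, Bayesian networks, Markov networks, pseudo-independent models.

## 1 Introduction

A probabilistic network consists of a graph and a collection of probability tables. In a Bayesian network (BN) the graph is directed, and there is one table for each variable and its parents. In a decomposable Markov network (DMN) the graph is chordal, and there is one table for each clique. Often the graph is the main object of interest, so one would like to know how much data the graph alone requires.

Chow and Liu [11] learned trees by what amounts to entropy minimization, and Herskovits and Cooper [15] applied the same principle to BNs. Xiang, Wong and Cercone [25] analyzed minimum entropy search for DMNs as the database grows without bound. They drew attention to *pseudo-independent* models, whose variables are dependent as a group although small subsets are independent. They regarded entropy minimization and independence testing as closely related, and they expected large pseudo-independent models to be out of reach for lack of data.

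Finite-database guarantees go back to Höffgen [16] and are nearly sharp for trees over a fixed alphabet [6]. With tables over $k$ binary variables, the distribution of a BN can be learned to cross entropy $\varepsilon$ from about $n2^k/\varepsilon$ cases [5]. Estimating a single entropy already takes order $2^k/k$ cases [23, 24]. The algorithms of Narasimhan and Bilmes [19] and of Chechetka and Guestrin [10] learn DMNs by estimating such entropies.

There is evidence that structure should be cheaper. Canonne et al. [8] showed that order $2^{6k/7}$ cases are necessary and sufficient to test whether two binary variables are independent given $k$ others. Under strong faithfulness, which excludes pseudo-independence, an algorithm in the style of PC [22] inherits this rate. Beretta, Harms and Koch [4] select the $k$ relevant arguments of a Boolean function from about $2^{k/2}$ cases. Gao, Wang and Aragam [13] showed that learning faithful poly-forests has the same rate as independence testing. For general BNs, the lower bounds of Ghoshal and Honorio [14] are polynomial in $k$. We know of no earlier lower bound with an exponent above $6/7$ for data generated by a network in the class.

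Two questions remain. Is the cost of an independence test the true cost of structure learning? Or do pseudo-independent models force a learner to pay for entropies? We show that the answer depends on the kind of network. For a small constant $\varepsilon$, and $n$ a sufficiently large polynomial in $k$, our results give the following database sizes up to factors polynomial in $k$.

| Structure | Cases necessary and sufficient | Attained by |
|---|---|---|
| BN, families of size $k$ | $2^k$ | entropy minimization |
| DMN, cliques of size $k$ | $2^{6k/7}$ | crossover tests |

The lower bound for BNs is the main result. It uses moment matching, as in [23, 24], and private multiparty computation [3], applied in the spirit of private circuits [17]. Circuits have been embedded in graphical models with hidden variables to prove computational hardness [7]. Here every variable is observed, and the bound holds for learners with unlimited computing power.

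For DMNs, our test pairs cases that agree on a conditioning set, as Seyfried, Sen and Tomamichel [21] do. Its statistic follows work on closeness testing [9, 12, 21]. The new step is an entropy inequality that confines the test to a single clique.

Section 2 fixes the terminology. Section 3 reviews the cost of the minimum entropy approach. In Section 4, we prove that this cost is unavoidable for BNs. In Section 5, we present the algorithm for DMNs and show that its exponent is optimal. Section 6 discusses what remains open.

## 2 Background and Terminology

### 2.1 Graph related terminology

Let $N$ be a set of $n$ binary variables. The *family* of a node $v$ in a directed acyclic graph (DAG) consists of $v$ and its parents $pa(v)$. We write $\mathcal B_k$ for the DAGs whose families have at most $k$ nodes, and $\mathcal D_k$ for the chordal graphs whose cliques have at most $k$ nodes.

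We use some standard facts about a graph in $\mathcal D_k$ [18]. It can be directed acyclically so that every family is complete, and hence it is $k$-colorable. Its cliques form a junction tree, where empty sepsets are allowed. Every sepset has fewer than $k$ nodes. Any two nonadjacent nodes are separated by a sepset that contains neither.

A *cut* is a partition $(A,S,B)$ of $N$ with $|S|<k$. Each link of a junction tree defines a cut, with $S$ its sepset.

### 2.2 The loss of a structure

Logarithms are natural unless a base is shown. We write $H$ for entropy, $I$ for mutual information, and $K(P,Q)=\sum_xP(x)\log(P(x)/Q(x))$ for cross entropy. A *database* consists of independent cases drawn from a joint probability distribution (jpd) $P$.

The projection of $P$ on a DAG $G$ is $P_G=\prod_vP(v\mid pa(v))$. The *loss* of $G$ is

$$\mathrm{Loss}(P,G)=K(P,P_G)=\sum_vH(v\mid pa(v))-H(N).\tag{1}$$

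For a chordal graph we use an orientation with complete families. The loss is nonnegative, and it vanishes exactly when $G$ is an independency map (I-map) of $P$. It is computed with the true tables, so a learner is charged only for its choice of graph.

### 2.3 Pseudo-independence and private computation

Let $d_1,\dots,d_t$ be uniform bit strings subject to having a prescribed exclusive-or. This is a pseudo-independent model: any $t-1$ of the strings are independent and say nothing about the prescribed value. The following theorem allows one to compute with values hidden in this way.

**Theorem 1** (Ben-Or, Goldwasser and Wigderson [3]; full proof in [2]) *Let a Boolean circuit of size $s$ map the inputs of $2p$ parties to their outputs. There is a protocol, using private fair coins and private messages, that always produces these outputs and has the following property. For every set $J$ of fewer than $p$ parties, the joint law of everything seen by $J$ depends only on the inputs and outputs of $J$. The protocol consists of $\mathrm{poly}(s,p)$ Boolean operations in a fixed order.*

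All parties follow the protocol. We regard it as a circuit in which each wire is *owned* by one party. A wire is an input bit, a coin, a function of at most two wires of the same owner, or a copy of another party's wire.

## 3 The Cost of the Minimum Entropy Approach

The minimum entropy approach replaces the sum in equation 1 by its empirical value and minimizes it. The following guarantee is standard, and we include it for comparison.

**Theorem 2** *Let $P$ have an I-map in $\mathcal B_k$, and let $G\in\mathcal B_k$ minimize the empirical entropy of $m$ cases. For an absolute constant $C$, we have $\mathrm{Loss}(P,G)\le\varepsilon$ with probability at least $0.9$ whenever*

$$m\ge C\left(\frac{n2^k}{\varepsilon}+\frac{n^2}{\varepsilon^2}\,k\log n\,\log^2m\right).$$

Proof:

The empirical entropy of at most $k$ variables has bias at most $2^k/m$ [20]. It deviates from its mean by more than $t$ with probability at most $2\exp(-mt^2/(2\log^2m))$ [1]. There are at most $(n+1)^k$ such entropies, so with probability $0.9$ all are accurate to $\varepsilon/(4n)$. Every score is then accurate to $\varepsilon/2$. □

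## 4 When Is Entropy Estimation Unavoidable?

In this section, we construct BNs whose direction is decided by a comparison of two entropies, and in which all other evidence of the direction is hidden.

We first outline the argument. Lemma 3 builds a reversible network that can be generated from whichever of its two ends has less entropy. Lemmas 4 and 5 choose the ends so that a few partial observations cannot tell which end this is. Lemma 6 shows that no sparse DAG serves both directions. Theorem 7 embeds the network in a fully observed BN whose database supplies only such partial observations.

Throughout the section, $k$ is sufficiently large and $o(1)$ refers to $k\to\infty$. We put

$$\ell=k^2,\qquad q=k^6,\qquad p=k^{10},\qquad h=\lceil\log_2q\rceil .$$

### 4.1 A reversible network

There are $p$ *left* parties and $p$ *right* parties. A *key* $\omega$ consists of nonempty sets $A_1,\dots,A_{2p}\subseteq\{1,\dots,q\}$ and strings $d_1,\dots,d_{2p}$ whose exclusive-or is the $2pq$-bit description of these sets. Let $a_i=|A_i|$. Let $\Pi_L$ and $\Pi_R$ be the products of the $a_i$ over the left and the right parties.

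**Lemma 3** *There are $W=k^{O(1)}$ binary wires, each owned by a party, two DAGs $G^+$ and $G^-$ on them, and a jpd $P_\omega$ for each key, with the following properties.*

1. *In $G^+$ and $G^-$, each wire has at most $h$ parents and each family has at most two owners. If $\Pi_L\le\Pi_R$, then $G^+$ is an I-map of $P_\omega$. If $\Pi_R\le\Pi_L$, then $G^-$ is.*
2. *$H(P_\omega)=H_0+\log\min(\Pi_L,\Pi_R)$, where $H_0$ does not depend on $\omega$.*
3. *For each set $J$ of fewer than $p$ parties, there is a randomized map, not depending on $\omega$, that generates the wires of $J$ from $(x_i,d_i)_{i\in J}$. Here the $x_i$ are independent and $x_i$ is uniform on $A_i$.*

Proof:

For each $i\le2p$ and $a\le q$, party $t$ draws an independent uniform residue $\rho_{t,i,a}$ modulo $a$. Define the offsets $r_i=\sum_t\rho_{t,i,a_i}\bmod a_i$.

Party $i$ holds $d_i$ and a symbol $x_i\in A_i$. The *digit* of $x_i$ is its position in $A_i$ plus $r_i$, modulo $a_i$. Read in mixed radix, the left digits represent an integer in $[0,\Pi_L)$, and the right digits represent an integer in $[0,\Pi_R)$. For fixed residues, both representations are bijections. Draw an integer $\xi$ uniformly from $[0,\min(\Pi_L,\Pi_R))$, independently of the residues. Choose the symbols so that both sides represent $\xi$.

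Let $\Phi$ be the following function of the strings $d_t$, the residues and the left symbols. It computes the left integer, reduces it modulo $\Pi_R$, and gives each right party its symbol in the representation of the result. On invalid inputs it returns zeros. Let $\Psi$ be the same function with the sides exchanged. Both have circuits of size $k^{O(1)}$. These circuits do not depend on the key, since they read it from their inputs.

Run the protocols of Theorem 1 for $\Phi$ and $\Psi$ with independent coins. Since $\xi<\min(\Pi_L,\Pi_R)$, the first returns the right symbols and the second returns the left symbols. Let $P_\omega$ be the jpd of the bits of all strings, residues and symbols, together with the wires of both protocols.

The DAG $G^+$ generates, in order, the strings (which are constants), the residues, the left symbols, the protocol for $\Phi$, the right symbols, and the protocol for $\Psi$. A bit of a residue or of a left symbol has the earlier bits of that item as parents. A bit of a right symbol copies an output wire of $\Phi$. Protocol wires have their circuit inputs as parents.

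If $\Pi_L\le\Pi_R$, the left symbols are uniform on the product of their sets and independent of the residues. Hence $G^+$ is an I-map. The DAG $G^-$ is symmetric, and statement 1 follows.

The wires determine, and are determined by, $\xi$, the residues and the coins. This gives statement 2.

Finally, fix $\xi$ and the residues of $J$. The residues of any party outside $J$ make the offsets independent and uniform. Hence the symbols are independent, uniform on their sets, and independent of the residues of $J$. In both protocols, the inputs and outputs of $J$ are among its own symbols, strings and residues. The map in statement 3 therefore draws the residues of $J$ and applies Theorem 1 to each protocol. □

### 4.2 Hiding the direction

We now choose the sizes $a_i$ so that a few draws from $A_i$ say nothing about the mean of $\log a_i$. The argument is the duality between moment matching and polynomial approximation used in [24].

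**Lemma 4** *There are laws $\mu_+$ and $\mu_-$ on the integers $k^3\le a\le k^6$ that give the same value to $\mathbb E\,a^{-j}$ for $0\le j\le k$, and for which*

$$\gamma=\mathbb E_{\mu_+}\log a-\mathbb E_{\mu_-}\log a\ge1/5.$$

Proof:

The points $x=k^3/a$ form a grid in $[k^{-3},1]$ that contains both endpoints and has gaps at most $k^{-3}$. Suppose a polynomial $g$ of degree at most $k$ is within $1/10$ of $\log x$ on the grid.

Let $B$ be the maximum of $|g|$ on the interval. Markov's inequality for polynomials gives $|g'|\le4k^2B$. Thus $B\le3\log k+1/10+4B/k$, and so $B\le4\log k$.

The grid contains $k^{-3}$ and a point of $[2k^{-3},3k^{-3}]$. Between these points, $g$ changes by at least $\log2-1/5$ and by at most $32(\log k)/k$. This is a contradiction.

By linear programming duality, some signed measure of total variation 1 on the grid annihilates all polynomials of degree at most $k$ and gives $\log x$ an integral of at least $1/10$. Its positive and negative parts have mass $1/2$ each. Doubling them gives the two laws, in a suitable order. □

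Given $\theta\in[-1,1]$, we draw a key as follows. The sizes are independent, with laws

$$\tfrac{1-\theta}2\mu_++\tfrac{1+\theta}2\mu_-\ \text{ on the left},\qquad \tfrac{1+\theta}2\mu_++\tfrac{1-\theta}2\mu_-\ \text{ on the right}.$$

Each $A_i$ is a uniformly chosen set of size $a_i$. The strings $d_i$ are uniform subject to their exclusive-or. Put $X=\log\Pi_R-\log\Pi_L$. Given $\theta$, this is a sum of $2p$ independent terms, each ranging over an interval of length $3\log k$. Its mean is $p\gamma\theta$.

**Lemma 5** *Draw a key $\omega$ with parameter $\theta$.*

1. *If $\theta\ge1/\ell$, then $\Pr(X<0)\le e^{-k^2}$. If $\theta\le-1/\ell$, then $\Pr(X>0)\le e^{-k^2}$.*
2. *Let $|J|<p$ and $j\le k$. The joint law of the wires of $J$ in $j$ independent draws from $P_\omega$, averaged over the key, does not depend on $\theta$.*

Proof:

Hoeffding's inequality bounds each probability in statement 1 by $\exp(-p\gamma^2/(9\ell^2\log^2k))\le e^{-k^2}$.

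For statement 2, the strings of $J$ are uniform and independent of the sets. By Lemma 3(3) and the independence of the sets, it suffices to consider $j\ge1$ draws from one set $A_i$. A given sequence with $t$ distinct values has probability

$$\mathbb E\,\frac{a(a-1)\cdots(a-t+1)}{a^j\,q(q-1)\cdots(q-t+1)} .$$

The expression under the expectation is a polynomial in $1/a$ of degree less than $j$. By Lemma 4, its mean is the same for every mixture of $\mu_+$ and $\mu_-$. □

### 4.3 No structure serves both directions

A learner need not return $G^+$ or $G^-$. It could look for a third DAG that is nearly correct in both directions. We exclude this by showing that the expected score of a sparse DAG is a polynomial of low degree in $\theta$, while the true entropy behaves like $-|\theta|$.

Let $i$ be uniform on $\{0,\dots,2\ell-1\}$. Let $\nu_0$ be the law of $\sin(\pi i/\ell)$, and let $\nu$ be the law of $\sin(\pi(i+\frac12)/\ell)$. Averaging a trigonometric polynomial of degree below $2\ell$ over $2\ell$ equally spaced points gives its constant term. Hence $\nu_0$ and $\nu$ have the same moments up to order $\ell$. Summing the sines gives

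$$\mathbb E_\nu|\theta|-\mathbb E_{\nu_0}|\theta|=\frac1\ell\left(\csc\frac\pi{2\ell}-\cot\frac\pi{2\ell}\right)=\frac1\ell\tan\frac\pi{4\ell}\ge\frac3{4\ell^2}.\tag{2}$$

The law $\nu$ is symmetric and is supported on $|\theta|\ge1/\ell$. Let $\nu_+$ and $\nu_-$ be its conditional laws given the sign of $\theta$. To draw a key *under* one of these laws, we first draw $\theta$ and then the key.

**Lemma 6** *For every DAG $G$ on the wires with families of size at most $\ell$, there is a sign $\sigma$ such that $\mathbb E_{\nu_\sigma}\mathrm{Loss}(P_\omega,G)\ge1$.*

Proof:

Let $H_G(\omega)=\sum_wH(w\mid pa(w))$, computed under $P_\omega$. The owners of a family form a set $J$ with $|J|\le\ell<p$. By Lemma 3(3), the corresponding term is a function of $(A_i,d_i)_{i\in J}$ alone.

Given $\theta$, these strings are uniform and independent of the sets. The sets are independent, and each has a law that is affine in $\theta$. Thus $\mathbb E[H_G\mid\theta]$ is a polynomial of degree at most $\ell$. Since the loss is nonnegative,

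$$\mathbb E_\nu H_G=\mathbb E_{\nu_0}H_G\ge\mathbb E_{\nu_0}H(P_\omega).$$

By Lemma 3(2), $H(P_\omega)=H_0+\frac12\log(\Pi_L\Pi_R)-\frac12|X|$. The mean of the middle term does not depend on $\theta$. Therefore

$$\mathbb E_\nu\mathrm{Loss}(P_\omega,G)\ge\tfrac12\left(\mathbb E_\nu|X|-\mathbb E_{\nu_0}|X|\right).$$

Given $\theta$, the standard deviation of $X$ is at most $3\sqrt p\log k$. Hence

$$p\gamma|\theta|\le\mathbb E\big[\,|X|\ \big|\ \theta\,\big]\le p\gamma|\theta|+3\sqrt p\log k.$$

By equation 2, the expected loss under $\nu$ is at least $\frac12(0.15k^6-3k^5\log k)\ge1$. Since $\nu=\frac12(\nu_++\nu_-)$, the lemma follows. □

### 4.4 The lower bound

Lemma 5 protects only a few draws from a minority of the parties, whereas a database shows every variable in every case. We close this gap by spending almost all of each table on random masks.

**Theorem 7** *There is an absolute constant $c$ for which the following holds. Let $k$ be sufficiently large, $n\ge k^c$, and $1/n\le\varepsilon\le n/k^c$. Consider any algorithm, possibly randomized, that receives*

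$$m\le\frac{n2^k}{\varepsilon k^c}$$

*cases and returns a DAG $G\in\mathcal B_{k^2}$. There is a jpd $P$ with an I-map in $\mathcal B_k$ for which $\mathrm{Loss}(P,G)>\varepsilon$ with probability greater than $0.4$.*

Proof:

We draw $P$ at random and show that the algorithm fails on average.

*The models.* Put $b=\lceil\log_2(16k^2)\rceil$ and $Z=2^{k-\lceil10\log_2k\rceil-13}$. The *control variables* $C$ are a switch bit, a *stratum* $z$ of $\log_2Z$ bits, and a *tag* $y_i$ of $b$ bits for each party. We add as many copies of the $W$ wires as fit into $n$ variables, say $M$ copies, and make the remaining variables constant. For large $c$ we have $M\ge n/(2W)$. The number $\alpha=40\varepsilon/M$ then lies in $[n^{-2},1]$.

The parameters of $P$ are drawn once, as follows.

- Each copy $j$ receives an independent fair sign $\sigma_j$.
- For each copy $j$ and stratum $z$, a key $\omega(j,z)$ is drawn independently under $\nu_{\sigma_j}$, conditioned on $\sigma_jX\ge0$.
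- Each wire $w$ of each copy receives a table $f_w(z,y)$ of independent fair bits.

A case is *active* with probability $\alpha$. In an inactive case every variable is 0. In an active case the switch is 1, and the stratum and tags are independent and uniform. The wires of copy $j$ are drawn from $P_{\omega(j,z)}$, independently for different $j$. The variable recorded for a wire $w$ owned by party $i$ is $w\oplus f_w(z,y_i)$.

This jpd has the following I-map. The switch is the parent of every other control bit. A recorded wire of copy $j$ has as parents the switch, the stratum, its recorded parents in $G^{\sigma_j}$, and the tags of the at most two owners of its family. These variables determine all the masks in the family, so Lemma 3(1) applies. The family size is at most $2+\log_2Z+2b+h\le k$.

By Lemma 5(1), dropping the conditioning on the keys of any one copy changes all probabilities by at most $Ze^{-k^2}=o(1)$. We drop it whenever we study a single copy.

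*The loss.* Let $G_j$ be the subgraph of $G$ induced on copy $j$, and put

$$F_j=\frac1Z\sum_z\mathrm{Loss}(P_{\omega(j,z)},G_j)\ge0 .$$

In equation 1, discard the terms of the control variables and condition all other terms on $C$. Neither step increases the sum. Given $C$, the masks are constants and the copies are independent. Since $H(N)=H(C)+H(N\mid C)$, we obtain

$$\mathrm{Loss}(P,G)\ge\alpha\sum_jF_j-H(C),\qquad H(C)\le\alpha\,(1+2\log n+k+2pb).\tag{3}$$

Call copy $j$ *typical* if, for every DAG on its wires, the average loss over the $Z$ strata is at least its expectation under $\nu_{\sigma_j}$ minus $1/2$. Losses lie in $[0,W]$, and there are at most $2^{W^2}$ DAGs. By Hoeffding's inequality, a copy fails to be typical with probability at most $2^{W^2}e^{-Z/(2W^2)}+o(1)=o(1)$.

Let $\tau_j$ be a sign that Lemma 6 provides for $G_j$, chosen by a fixed rule. If copy $j$ is typical and $\tau_j=\sigma_j$, then $F_j\ge1/2$.

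*The database.* For large $c$, the bound on $m$ gives $m\alpha\le Z$. The probability that some stratum contains more than $k$ active cases is then at most $Z/(k+1)!=o(1)$.

Call a party *exposed* in a stratum if it has the same tag in two active cases of that stratum. In a stratum with at most $k$ active cases, the parties are exposed independently, each with probability at most $k^22^{-b}\le1/16$. Thus $p$ or more are exposed with probability at most $2^{2p}16^{-p}=4^{-p}$.

It follows that, with probability $1-o(1)$, every stratum has at most $k$ active cases and fewer than $p$ exposed parties. This event depends only on the control columns of the database, which are independent of the parameters. Fix control columns for which it holds.

Consider copy $j$ in one stratum. A party that is not exposed uses a different entry of each mask table in each case. Its recorded bits are therefore independent fair coins, independent of everything else. The recorded bits of the exposed parties are determined by their wires and by masks that are independent of the key. By Lemma 5(2), their law does not depend on $\sigma_j$.

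Given $\sigma_j$, different strata are independent. Given the control columns, the other copies are independent of copy $j$ and its sign. Hence the whole database has the same law for both values of $\sigma_j$. Since $\tau_j$ is computed from the output of the algorithm, $\Pr(\tau_j=\sigma_j)\ge1/2-o(1)$.

*Conclusion.* The expected fraction of copies with $F_j\ge1/2$ is at least $1/2-o(1)$. This fraction is therefore at least $1/10$ with probability at least $4/9-o(1)>0.4$. In that event, equation 3 gives

$$\mathrm{Loss}(P,G)\ge\alpha\left(\frac M{20}-1-2\log n-k-2pb\right)>\frac{\alpha M}{40}=\varepsilon,$$

provided $c$ is large. Some fixed choice of the parameters fails at least as often as the average. □

Theorems 2 and 7 show that entropy minimization uses the optimal number of cases, up to a factor polynomial in $k$ and $\log n$, throughout the range of Theorem 7 with $n/\varepsilon\le2^k$.

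The zeros in the construction are not essential. The loss and the law of the database are continuous in the tables, and both inequalities in the conclusion are strict. Thus $P$ may be taken strictly positive.

## 5 A Crossover Learning Algorithm

We now show that DMNs admit a shortcut. Put $T=2^k$. In Sections 5.1 through 5.3, $P$ has an unknown I-map $G^*\in\mathcal D_k$, directed so that its families are complete.

Lemma 8 shows that a false independence can be detected on one family of $G^*$. Lemma 9 supplies the test. Theorem 10 analyzes the resulting algorithm, and Theorem 11 gives the matching exponent from below.

### 5.1 Crossing two cases

Fix a set $S$ with $|S|<k$. For a configuration $s$ of probability $p_s>0$, let $P_s$ be the conditional jpd. Take two independent cases from $P_s$ and a set $E\subseteq N\setminus S$. Their *$E$-crossover* takes the values on $E$ from the second case and all other values from the first. Denote its law by $P_s^E$.

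A *batch* is a database whose size is Poisson with mean $m\ge1$. Within a batch, we group the cases that agree on $S$ into as many disjoint pairs as possible, in order of arrival. The expected number of pairs at $s$ is $\kappa_s=\kappa(mp_s)$, where

$$\kappa(x)=\frac{2x-1+e^{-2x}}4,\qquad \frac{x^2}{2+2x}\le\kappa(x)\le\frac x2 .$$

For $|F|\le k$, let $\mu_F^E$ be the marginal on $F$ of the measure $\sum_s\kappa_sP_s^E$.

If $A$ and $B$ are independent given $S$, the $B$-crossover leaves $P_s$ unchanged. We need a converse. Chechetka and Guestrin [10] bound $I(A;B\mid S)$ through dependences within small sets, but each of these is still conditioned on $S$ and involves about $2k$ variables. The next lemma shows that one may also sum over $s$ without the evidence cancelling.

For a cut $(A,S,B)$, let $\Gamma$ be the set of nodes whose family in $G^*$ meets both $A$ and $B$. This set is empty exactly when $S$ separates $A$ from $B$ in $G^*$.

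**Lemma 8** *Let $0<\delta\le1$, $\Lambda=\log(32kT/\delta^2)$ and $\eta=\delta/(8\Lambda)$. If $\Gamma\ne\emptyset$ and $I(A;B\mid S)\ge\delta|\Gamma|$, then some family $F$ of $G^*$ satisfies*

$$\|\mu_F^\emptyset-\mu_F^B\|_1\ge\beta,\qquad\text{where }\beta=\eta m\min(1,\eta m/T).$$

Proof:

Put $\zeta=\delta^2/(16kT)$. Form a jpd $Q$ from $P$ by replacing $P(v\mid pa(v))$ with $(1-\zeta)P(v\mid pa(v))+\zeta/2$ for each $v\in\Gamma$. The logarithm $g_v$ of the new factor lies in $[-\Lambda,0]$, and $K(P,Q)\le2\zeta|\Gamma|$. Let $Q_s$ be $Q$ conditioned on $s$.

Let $I_s=H(P_s^B)-H(P_s)$, which is the mutual information of $A$ and $B$ given $s$. For $v\notin\Gamma$, the family of $v$ has the same marginal under $P_s$ and $P_s^B$. Gibbs' inequality gives $\mathbb E_{P_s^B}\log Q_s\le-H(P_s^B)$. Hence

$$\sum_{v\in\Gamma}\left(\mathbb E_{P_s}g_v-\mathbb E_{P_s^B}g_v\right)=\mathbb E_{P_s}\log Q_s-\mathbb E_{P_s^B}\log Q_s\ge I_s-K(P_s,Q_s).$$

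Each $g_v$ is one fixed function on the family $F_v$, the same for every $s$. Multiply by $\kappa_s$ and sum. Since $\kappa_s\le mp_s/2$ and $\sum_sp_sK(P_s,Q_s)\le K(P,Q)$,

$$\sum_{v\in\Gamma}\langle g_v,\mu_{F_v}^\emptyset-\mu_{F_v}^B\rangle\ge\sum_s\kappa_sI_s-m\zeta|\Gamma|.\tag{4}$$

Let $A'$ consist of the variables of $A$ that lie in the families of $\Gamma$. Given $s$ and $A'$, the rest of $A$ is independent of $B$. Thus $I_s\le|A'|\le k|\Gamma|$. There are at most $T/2$ configurations $s$, so those with $p_s<\delta/(kT)$ contribute at most $\delta|\Gamma|/2$ to $\sum_sp_sI_s$.

Every other configuration has $\kappa_s\ge mp_su/4$, where $u=\min(1,m\delta/(kT))$. Hence $\sum_s\kappa_sI_s\ge m\delta u|\Gamma|/8$. Since $\zeta\le\delta u/16$, some term on the left of equation 4 is at least $m\delta u/16$.

The two measures in that term have equal total mass, so the term is at most $\Lambda/2$ times their $\ell_1$ distance. The distance is therefore at least $\eta mu$. As $8\Lambda\ge k$, this is at least $\beta$. □

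### 5.2 A test for sparse tables

**Lemma 9** *There is an absolute constant $c_1$ and, for any $S,F,E,E'$, a test using four batches with the following properties. It accepts with probability at least $0.9$ if $\mu_F^E=\mu_F^{E'}$. It rejects with probability at least $0.9$ if*

$$\|\mu_F^E-\mu_F^{E'}\|_1^2\ge c_1\left(T\sqrt m+m\sqrt T\right).$$

Proof:

Give each pair a fair sign. Record on $F$ its $E$-crossover if the sign is positive, and its $E'$-crossover otherwise. For batch $i$, let $D_i$ and $U_i$ be the vectors of signed and unsigned counts, indexed by the configurations of $F$. Their means are $d=(\mu_F^E-\mu_F^{E'})/2$ and $u=(\mu_F^E+\mu_F^{E'})/2$, and $\sum u\le m/2$. Unmarked sums run over the configurations of $F$.

If $R$ is Poisson with mean $x$, the Poincaré inequality $\mathrm{Var}f(R)\le x\,\mathbb E(f(R+1)-f(R))^2$ gives

$$\mathrm{Var}\lfloor R/2\rfloor\le x\Pr(R\text{ odd})=\mathbb E[R;\,R\text{ even}]\le2\kappa(x).$$

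Different configurations $s$ contribute independently. The variance formula for a random sum now gives $\mathrm{Var}\langle g,D_i\rangle\le2\sum ug^2$ for every vector $g$. The same bound holds for $U_i$.

Define the weights $w=1/(1+U_3+U_4)$, and let $B^2=\sum w^2u^2$. In each coordinate with $u>0$, Chebyshev's inequality gives $\Pr(U_3+U_4\le u/2)\le(8/u)^2$. Thus $\mathbb E\,w^2u^2\le\min(68,u^2)$, and $\mathbb EB^2\le68\min(T,m)$. With probability at least $0.98$, we have both

$$B\le B_0=83\sqrt{\min(T,m)}\qquad\text{and}\qquad\sum1/w\le T+100m.$$

Fix such weights, and let $Y=\sum wD_1D_2$. By the Cauchy–Schwarz inequality, its mean satisfies

$$\bar Y=\sum wd^2\ge\frac{\|d\|_1^2}{T+100m}.$$

The covariance matrix of $D_i$ is at most $2\,\mathrm{diag}(u)$ in the semidefinite order. Therefore

$$\mathrm{Var}\,Y\le4\sum w^2u^2+4\sum w^2ud^2\le4B^2+4B\bar Y.$$

The test rejects when $Y\ge200B_0$. By Chebyshev's inequality, it errs with conditional probability below $0.05$ if $d=0$, and also if $\bar Y\ge400B_0$. For large $c_1$, the hypothesis for rejection implies $\bar Y\ge400B_0$. □

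We choose $m=\lceil c_2T^{6/7}k^2/\eta^2\rceil$ for a large constant $c_2$. Then

$$(\beta/k)^2\ge c_2\min\left(T^{6/7}m,\ T^{-2/7}m^2\right).$$

Since $m\ge T^{6/7}$, each entry of the minimum is at least $\max(T\sqrt m,\,m\sqrt T)$. Hence the test detects every distance of at least $\beta/k$.

### 5.3 Finding the cuts

There are exponentially many cuts. However, for fixed $S$, the sets $B$ that $S$ separates from the remaining nodes are closed under symmetric difference $\triangle$. We therefore treat sets as vectors over $GF(2)$ and use linear algebra.

**Algorithm 1**

```
Input: a database over N, a clique size k, and a threshold δ.
begin
  for each S with |S| < k, do
    for each F with |F| ≤ k, do
      mark each E ⊆ F \ S such that, for every E' ⊆ F \ S,
        the test for (S, F, E', E' △ E) accepts;
      V(S,F) := the span of the marked sets;
    V(S) := { B ⊆ N \ S : B ∩ F ∈ V(S,F) for every F };
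    compute a basis of V(S) by Gaussian elimination;
  return all bases;
end
```

There are at most $4^k(n+1)^{2k}$ tests. Each is decided by a majority of $O(k\log n)$ repetitions, and all tests share the same batches. With probability at least $0.9$, every test behaves as Lemma 9 prescribes, and the batches fit into a database of size

$$O\left(2^{6k/7}\,k^3\,\delta^{-2}\log^2(2^k/\delta)\,\log n\right).\tag{5}$$

**Theorem 10** *Let $P$ have an I-map $G^*\in\mathcal D_k$, and let $0<\varepsilon\le1$. Each of the following holds with probability at least $0.9$, using the number of cases in equation 5.*

1. *With $\delta=\varepsilon/n^2$, the output of Algorithm 1 determines a graph $G\in\mathcal D_k$ with $\mathrm{Loss}(P,G)\le\varepsilon$.*
2. *Suppose every link $(a,b)$ of $G^*$ has $I(a;b\mid N\setminus\{a,b\})\ge\varepsilon$. With $\delta=\varepsilon/(2k^2)$, the graph $G^*$ is recovered exactly, in time $n^{O(k)}$ times the number of cases.*

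Proof:

Assume that all tests behave as prescribed. We first prove two claims about any cut $(A,S,B)$.

*(i) If $\Gamma=\emptyset$, then $B\in V(S)$.* Exchanging the $B$-parts of two independent cases from $P_s$ preserves their joint law. Thus $\mu_F^{E'}=\mu_F^{E'\triangle(B\cap F)}$ for every $E'$. So $B\cap F$ is marked for every $F$.

*(ii) If $B\in V(S)$ and $\Gamma\neq\emptyset$, then $I(A;B\mid S)<\delta|\Gamma|$.* For fixed $F$, let $\phi(E)=\max_{E'}\|\mu_F^{E'}-\mu_F^{E'\triangle E}\|_1$. The triangle inequality gives $\phi(E_1\triangle E_2)\le\phi(E_1)+\phi(E_2)$. Marked sets have $\phi<\beta/k$, and each member of $V(S,F)$ is a sum of at most $k$ of them. Hence $\phi(B\cap F)<\beta$ for every $F$, and Lemma 8 gives the claim.

For statement 1, choose any $G\in\mathcal D_k$ with a junction tree all of whose cuts satisfy $B\in V(S)$. By (i), $G^*$ is one such graph. Order the cliques $C_1,C_2,\dots$ of $G$ so that each $C_j$ with $j\ge2$ is joined to an earlier clique by a sepset $S_j$. The chain rule gives

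$$\mathrm{Loss}(P,G)=\sum_{j\ge2}I\big(C_j\setminus S_j;\ (C_1\cup\dots\cup C_{j-1})\setminus S_j\ \big|\ S_j\big).$$

Each term is at most the conditional mutual information of the corresponding cut. This is zero if $\Gamma=\emptyset$, and at most $\delta n$ otherwise, by (ii). There are fewer than $n$ terms.

For statement 2, consider a cut with $\Gamma\ne\emptyset$. Let $\partial$ be the set of endpoints of the links between $A$ and $B$. Families are complete, so $\Gamma\subseteq\partial\cup S$ and $|\Gamma|\le k|\partial|$.

By symmetry, assume that $A$ contains at least half of $\partial$. Since $G^*$ is $k$-colorable, there is a set $A_0\subseteq A\cap\partial$ of at least $|\partial|/(2k)$ pairwise nonadjacent nodes. Choose a neighbor $b_a\in B$ for each $a\in A_0$. Then

$$\begin{aligned}I(A;B\mid S)&\ge H\big(A_0\mid S\cup(A\setminus A_0)\big)-H(A_0\mid N\setminus A_0)\\&\ge\sum_{a\in A_0}\Big(H(a\mid N\setminus\{a,b_a\})-H(a\mid N\setminus\{a\})\Big)\ \ge\ \varepsilon|A_0|\ \ge\ \delta|\Gamma|.\end{aligned}$$

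The second inequality uses the chain rule and the fact that all neighbors of $A_0$ lie outside $A_0$.

By (i) and (ii), $V(S)$ therefore consists exactly of the sets that $S$ separates from the remaining nodes in $G^*$. Two nodes are nonadjacent if and only if, for some $S$ containing neither, a basis vector of $V(S)$ contains exactly one of them. This criterion and the algorithm both run within the stated time. □

### 5.4 Optimality of the exponent

A learner is promised that some structure is correct, so a lower bound for testing does not apply to it directly. We adapt the technique of [8], in which a few heavy strata conceal the evidence from the light ones.

**Theorem 11** *There are constants $c_3,\varepsilon_0>0$ for which the following holds when $k$ is large and $n>k$. For any algorithm that receives at most $c_32^{6k/7}$ cases and returns $G\in\mathcal D_k$, there is a jpd $P$ with an I-map in $\mathcal D_k$ for which $\mathrm{Loss}(P,G)\ge\varepsilon_0$ with probability at least $0.4$.*

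Proof:

We use a stratum $z$ of $k-2$ bits and three variables $y,a,b\in\{-1,1\}$. Any other variables are constant. Put $Z=2^{k-2}$, $m=c_4Z^{6/7}$ for a small constant $c_4$, and $\lambda=m/Z$. Each stratum independently receives a table of weights on $(y,a,b)$:

- With probability $\lambda$, the table is uniform with total weight $1/m$.
- With probability $(1-\lambda)/2$, it is $1/Z$ times the indicator of a set. The set is chosen uniformly from the empty set, the eight singletons, and $\{(1,1,1),(1,-1,-1)\}$.
- With probability $(1-\lambda)/4$ each, it is $\big(1+\frac12(\sigma y+\tau a)\big)/(8Z)$ or $\big(1+\frac12\tau b\big)/(8Z)$, where $\sigma$ and $\tau$ are independent fair signs.

The total weight lies in $[1,3]$ with probability $1-o(1)$. Normalizing gives $P$. In every table, $y$ and $b$ are independent given $a$. Hence the complete graph on the $k+1$ variables, without the link $(y,b)$, is an I-map in $\mathcal D_k$.

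Let $(u,v)$ be any other link among these variables. A *square* is a set of four configurations that differ only in $u$ and $v$, viewed as a $2\times2$ matrix. If $G$ omits $(u,v)$, then $P_G$ has rank at most one on every square. Thus $\|P-P_G\|_1$ is at least the sum, over the squares, of the least singular value of $P$.

Group the strata that differ only in $u$ and $v$. Each group has at most four strata. Independently, and with probability bounded below by a constant, a group contains a square of weights with least singular value $\Omega(1/Z)$. For $(y,a)$, the third kind of table provides the entries $2,1,1,0$ divided by $8Z$. For every other link, the second kind provides a diagonal square.

By the Chernoff bound and Pinsker's inequality, with probability $1-o(1)$ the omission of any link other than $(y,b)$ costs at least a constant $\varepsilon_0$. Every graph in $\mathcal D_k$ omits some link among the $k+1$ variables. A successful output must therefore omit exactly $(y,b)$.

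Form a second random model by exchanging $a$ and $b$. A successful output must now omit exactly $(y,a)$. It remains to show that the two models cannot be distinguished.

Give each cell a Poisson number of cases, with mean $m$ times its weight, and list the cases of each stratum in random order. Tables of the first two kinds have the same law in both models. For the third kind, a sequence of $j\le3$ cases has density

$$1+\tfrac18\sum_{i<i'}(y_iy_{i'}+a_ia_{i'}+b_ib_{i'})$$

relative to the uniform law, again in both models.

For $j\ge4$, the probabilities of a given sequence in the two models differ by at most $(2\lambda)^j8^{-j}/j!$. Both are at least $\lambda e^{-1}8^{-j}/j!$, because of the first kind of table. The squared Hellinger distance for one stratum is therefore at most

$$\sum_{j\ge4}e\,4^j\lambda^{2j-1}/j!=O(\lambda^7).$$

Over all strata it is $O(Z\lambda^7)=O(c_4^7)$. For small $c_4$, the total variation distance is below $0.1$.

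With probability $1-o(1)$, the Poisson sample supplies at least $m/2$ independent cases from $P$. An algorithm using at most $m/2$ cases thus fails with average probability at least $0.45-o(1)$. □

## 6 Discussion

In this paper, we determined the exponent with which the cost of structure learning grows in the size of the tables. It is $1$ for Bayesian networks and $6/7$ for decomposable Markov networks.

The two proofs explain the difference. Each cut of a junction tree asserts an independence that involves all the variables. Two cases that agree on the sepset can be crossed to produce another complete case, and a false cut leaves a trace on one clique. A BN asserts independences only after the descendants of a node are summed out. Pseudo-independent submodels can spread the failure of such an independence over many variables, so that only the difference between two sums of entropies remains locally visible. For such models, the minimum entropy approach is essentially the best use of the data.

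Several questions remain. We have not optimized the polynomial factors, and the one in Theorem 7 is large, so the separation is asymptotic. The dependence on $n$ and $\varepsilon$ in Theorem 10(1) is probably not tight. Theorem 2 and the last step of Theorem 10(1) search over all structures, and we make no claim about their running time. Finally, it would be useful to know how much pseudo-independence a BN can contain before its structure becomes as costly as its parameters.
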